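# Trading Alignment against Uniformity on the Hypersphere: A Water-Filling Bound for All Data and Exact Minimizers for Spherical Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many negative samples, the contrastive loss rewards *alignment* of positive pairs and *uniformity* of features on the hypersphere. The two usually cannot both be perfect. We study which compromise the population loss selects among all measurable encoders into $\mathcal S^{m-1}$.

For every data distribution and temperature, we bound the loss below by a water-filling formula in the top $m$ eigenvalues of the positive-pair operator. When these eigenvalues stay away from $1$, the formula is accurate to $O(\sqrt m+H)$, where $H$ is the relative entropy of the leading eigenfunctions with respect to a standard Gaussian.

For uniform latents on $\mathcal S^{n-1}$, any distance-decreasing positive-pair density, and any $n\ge m\ge32$, we find the exact minimizers above an explicit temperature. They are the normalized orthogonal projections, which are perfectly uniform. At a fixed correlation between views, this temperature is asymptotically sharp as $m\to\infty$. Below it, optimal features acquire a nonzero mean whose limiting length we compute.

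## 1. Introduction

Wang & Isola (2020) showed that the contrastive loss converges to a sum of two terms as the number of negatives grows. One is minimized by perfectly aligned encoders, and the other by perfectly uniform ones. This identifies the optimum when a single encoder has both properties. They also observed that such an encoder need not exist, and their experiments show the two properties competing.

The competition is the typical case. If positive pairs connect the whole data space, only constant encoders are perfectly aligned. If the data have more latent factors than the encoder has dimensions, some factors must also be discarded. To understand the loss, we need to know which features it keeps, how much variance it gives each, and whether uniformity survives.

We approach these questions without restricting the encoder class or replacing the loss by a surrogate. All results concern the population loss with infinitely many negatives. Our main contributions are:

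- **A spectral bound for all data.** The loss is at least an explicit water-filling value. Any encoder near this value has nearly a prescribed covariance spectrum and little weight on weak eigenfunctions (Theorem 1).
- **A matching upper bound.** The value is nearly attained when the leading eigenfunctions are nearly Gaussian in relative entropy (Theorem 2). For Gaussian latents whose top $m$ linear features dominate all nonlinear ones, at temperatures $O(1/m)$, near-optimal encoders are asymptotically affine with water-filled variances (Corollary 1).
- **Exact minimizers when the encoder is narrower than the data.** For spherical latents with a distance-decreasing pair density and $n\ge m\ge32$, normalized projections are the best-aligned perfectly uniform encoders. Above an explicit temperature, they are the only minimizers of the contrastive loss (Theorem 3).
- **A phase transition for uniformity.** In the spherical model with fixed view correlation $\rho$ and $m\to\infty$, uniformity breaks at $\tau_c=(1-\rho^2)/(m\rho)$ (Corollary 2).

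## 2. Related Work

**Minimizers of the contrastive loss.** Zimmermann et al. (2021) proved that contrastive learning recovers spherical latents under von Mises–Fisher positive pairs, and Rusak et al. (2024) treated an anisotropic variant. These arguments need a model that can represent the true conditional density. An encoder with $m<n$ cannot do so. Theorem 3 covers this case and needs no parametric form for the density.

**Spectral and Gaussian descriptions.** HaoChen et al. (2021) showed that a quadratic contrastive loss is minimized by the top eigenfunctions of the positive-pair operator. Torralba & Weiss (2026) analyze a loss that agrees with InfoNCE on Gaussian features. Betser et al. (2026) bound alignment by a maximal correlation, and derive Gaussian projections under alignment and concentration assumptions. Theorem 1 concerns the normalized softmax loss itself and assumes nothing about the law of the features.

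**The uniformity term.** Zhao et al. (2026) bound this term above by kernel discrepancies and expand it near the uniform law. We need global lower bounds instead. Up to sign and a constant, the term is a similarity-sensitive entropy, and our Lemma 1 is in the spirit of the maximum-entropy theory of Leinster & Roff (2021).

**Sphere-valued noise stability.** For $m=1$, the best-aligned uniform encoder of spherical data is given by a hemisphere (Baernstein & Taylor, 1976). Hwang et al. (2021) treat maps between spheres of equal dimension spectrally. They conjecture that normalized projections are optimal in Gaussian space, and Heilman (2025; 2026) proves cases of this conjecture. Part 1 of Theorem 3 is a spherical counterpart for unequal dimensions and all monotone kernels. Its proof adapts two known ideas: dual certificates for unit-norm constraints (e.g., Bandeira et al., 2017), and Hardy's inequality as a test for minimality of harmonic maps (Jäger & Kaul, 1983).

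## 3. Preliminaries on Contrastive Representation Learning

Let $p_{\rm pos}$ be a symmetric distribution of pairs with marginal $p_{\rm data}$. An *encoder* is a measurable map $f$ into $\mathcal S^{m-1}$, where $m\ge2$. Write $\mu_f$ for the law of $f(x)$, $b_f$ for its mean, and $v_1(f)\ge\dots\ge v_m(f)$ for its covariance eigenvalues. Thus
$$\|b_f\|^2+\sum_iv_i(f)=1 .$$
The encoder is *perfectly uniform* if $\mu_f$ is the uniform measure $\sigma_{m-1}$.

For a temperature $\tau>0$, put $\beta=1/\tau$. The limiting loss of Wang & Isola (2020) is
$$\mathcal L_\tau(f)=-\beta\,\mathbb E_{p_{\rm pos}}\big[f(x)^\top f(y)\big]+U_\beta(\mu_f),\qquad U_\beta(\mu)=\int\log\Big(\int e^{\beta u^\top v}\,d\mu(v)\Big)d\mu(u).$$
Their two metrics, with alignment exponent $2$, are
$$\mathcal L_{\rm align}(f)=\mathbb E_{p_{\rm pos}}\|f(x)-f(y)\|^2,\qquad \mathcal L_{\rm uniform}(f;t)=\log\iint e^{-t\|u-v\|^2}d\mu_f(u)\,d\mu_f(v).$$

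**The positive-pair operator.** The map $Tg(x)=\mathbb E[g(y)\mid x]$ is a self-adjoint contraction on $L^2(p_{\rm data})$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its largest eigenvalues on mean-zero functions, defined by the min–max principle. Negative or missing values are replaced by $0$.

We will apply our results to two latent models. Encoders are arbitrary, so nothing changes if the latents are observed through an injective Borel map.

**Definition (Gaussian latents).** The pairs $(x_i,y_i)$, $i\le n$, are independent standard bivariate Gaussians with correlations $\rho_1\ge\dots\ge\rho_n\ge0$.

**Definition (Spherical latents).** We have $x\sim\sigma_{n-1}$. Given $x$, the view $y$ has density $p(x^\top y)$ with respect to $\sigma_{n-1}$, where $p$ is nondecreasing and nonconstant on $(-1,1)$. We write $\rho=\mathbb E[x^\top y]\in(0,1)$.

The second model includes von Mises–Fisher noise, heat-kernel noise, and uniform noise on a cap.

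## 4. Optimal Feature Distributions on the Hypersphere

### 4.1. Quantifying the Trade-off

Alignment favors placing all variance on the top eigenfunction, while uniformity favors spreading it out. The following allocation balances the two.

**Definition (Water-filling).** For $w\ge0$ and $i\le m$, set
$$r_i=(\lambda_i-w)_+,\qquad a_i=\frac{r_i}{1-r_i^2}\in[0,\infty].$$
The *water level* is the smallest $w\ge0$ for which $S:=\sum_ia_i\le1/\tau$. At this level, define
$$W_\tau=-\frac w\tau+\frac12\sum_{i=1}^m\log(1-r_i^2).$$
The *critical temperature* is given by $1/\tau_c=\sum_{i\le m}\lambda_i/(1-\lambda_i^2)$. Note that $S=\min(1/\tau,1/\tau_c)$.

**Theorem 1 (Water-filling bound).** *For every $p_{\rm pos}$, $\tau>0$ and encoder $f$, the excess $E=\mathcal L_\tau(f)-W_\tau$ is nonnegative. Moreover:*

1. *The covariance spectrum satisfies*
$$\sum_{i=1}^m|v_i(f)-\tau a_i|\le\frac{3\tau\max(E,\sqrt{mE})}{1-r_1}.$$
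*The same bound holds for the distance between $\|b_f\|^2$ and $1-\tau S=(1-\tau/\tau_c)_+$.*
2. *For $\delta>0$, let $\Pi_\delta$ be the spectral projection of $T$ for the interval $(-\infty,\max(w,\lambda_m)-\delta]$. Then*
$$\|\Pi_\delta(f-b_f)\|_{L^2}^2\le\tau E/\delta .$$

*Proof.* See Appendix A.2.

**Theorem 2 (Attainment).** *Suppose that exactly $k\ge1$ of the $a_i$ are positive, and that $\lambda_1,\dots,\lambda_k$ have orthonormal mean-zero eigenfunctions $\psi=(\psi_1,\dots,\psi_k)$. Let $H=\mathrm{KL}\big(\mathrm{law}(\psi)\,\|\,\mathcal N(0,I_k)\big)$. Then*
$$W_\tau\le\inf_f\mathcal L_\tau(f)\le W_\tau+a_1\big(7\sqrt S+2a_1+6\big)+(1+8a_1)H .$$

*Proof.* See Appendix A.3.

If $\lambda_1$ stays away from $1$, the gap is $O(\sqrt m+H)$ at every temperature. By comparison, $|W_\tau|$ has order $m$ when, in addition, $\tau=O(1/m)$ and $\lambda_m$ stays away from $0$.

**Corollary 1 (Gaussian latents).** *Fix $\delta>0$. Consider Gaussian latents with $n\ge m$, $\rho_1\le1-\delta$ and $\rho_m\ge\rho_1^2+\delta$. Then $\lambda_i=\rho_i$ for $i\le m$, and*
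$$\inf_f\mathcal L_\tau(f)=W_\tau+O_\delta(\sqrt m)$$
*uniformly in $n$ and $\tau$. If $m\to\infty$ with $\tau=O(1/m)$, any encoders within $o(m)$ of the infimum satisfy:*

1. *their $L^2$ distance to the affine maps tends to $0$;*
2. *$\sum_i|v_i(f)-\tau a_i|\to0$.*

*Proof.* See Appendix A.3.

A perfectly uniform encoder has $v_i=1/m$. In this regime it can therefore be near-optimal only if the allocation is asymptotically flat and $\tau S\to1$.

**Relation with the spectral contrastive loss.** The proof bounds the uniformity term below by $\beta\|b_f\|^2+\sum_i\Phi(\beta v_i)$, where
$$\Phi(s)=\max_{|r|<1}\Big\{rs+\tfrac12\log(1-r^2)\Big\}.\tag{1}$$
For small $s$, we have $\Phi(s)=s^2/2+O(s^4)$, which is the quadratic penalty of HaoChen et al. (2021). For large $s$, $\Phi$ grows only linearly. The water level is the Lagrange multiplier of the unit-norm constraint.

**Relation with the InfoMax principle.** For $\tau\le\tau_c$, the value $-W_\tau$ is the mutual information of $m$ independent Gaussian pairs with correlations $\lambda_i$. In Corollary 1, lowering the temperature further gains nothing at leading order. The encoder moves the unused norm into its mean.

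### 4.2. Exact Minimizers and the Critical Temperature

For spherical latents with $n\ge m$, we have $\lambda_1=\dots=\lambda_m=\rho$, so the allocation is flat. Second moments cannot show that the optimum is exactly uniform. Nor can they identify it when $n>m$, because normalizing a projection adds nonlinear components of arbitrarily high degree. The next theorem settles both points.

**Definition (Normalized projection).** An encoder is a *normalized projection* if $f(x)=Px/\|Px\|$ almost surely, for some $P\in\mathbb R^{m\times n}$ with $PP^\top=I_m$.

These encoders are perfectly uniform, and they share one value $\chi_m=\mathbb E[f(x)^\top f(y)]$.

**Theorem 3 (Exact minimizers).** *Consider spherical latents with $n\ge m\ge32$, and put $\rho_*=\rho\sqrt{(m-8)/(m+3)}$.*

1. *Every encoder satisfies*
$$\mathbb E\big[f(x)^\top f(y)\big]\le\chi_m+(1-\rho_*)\|b_f\|^2,\tag{2}$$
*with equality iff it is a normalized projection. In particular, normalized projections are exactly the minimizers of $\mathcal L_{\rm align}$ among perfectly uniform encoders.*
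2. *If $\tau\ge\dfrac{1-\rho_*^2}{(m-1)\rho_*}$, they are exactly the minimizers of $\mathcal L_\tau$ among all encoders.*
3. *If $\eta,t>0$ and $\eta t(1-2t/m)\ge1-\rho_*$, they are exactly the minimizers of $\mathcal L_{\rm align}+\eta\,\mathcal L_{\rm uniform}(\cdot\,;t)$.*

*Proof.* See Appendix A.4.

The optimum thus keeps an $m$-dimensional subspace of the latents and ignores the rest entirely, however large $n$ is.

**Corollary 2 (Phase transition).** *Consider spherical latents with fixed $\rho$ and $n\ge m\to\infty$. Let $\tau=\theta\tau_c$, where $\theta>0$ is fixed and $\tau_c=(1-\rho^2)/(m\rho)$.*

1. *If $\theta>1$, then for all large $m$ the minimizers of $\mathcal L_\tau$ are exactly the normalized projections.*
2. *If $\theta<1$, then $\inf\mathcal L_\tau=\frac m2\log(1-\rho^2)+O_\rho(1)$. Any encoders within $o(m)$ of the infimum have $\|b_f\|^2\to1-\theta$.*

*Proof.* See Appendix A.4.

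## 5. Worked Examples

The numbers below are evaluations of the formulas. We ran no training experiments.

**The exact regime includes standard hyperparameters.** For spherical latents with $n\ge m=128$ and $\rho=1/2$, Theorem 3 applies to every $\tau\ge0.013$, while $\tau_c\approx0.0117$. For the loss $\mathcal L_{\rm align}+\mathcal L_{\rm uniform}(\cdot\,;2)$, the condition in part 3 holds for every $m\ge32$ and every $\rho$.

**Mild anisotropy gives three non-uniform regimes.** Take Gaussian latents with $m/2$ correlations equal to $0.8$, another $m/2$ equal to $0.7$, and any number of weaker ones. Let $1/\tau=cm$ with $c$ fixed, and let $m\to\infty$. Corollary 1 gives the following, with rounded thresholds.

| Range of $c$ | Near-optimal features |
|---|---|
| $0<c<0.0505$ | Centered, with all variance in half of the dimensions |
| $0.0505<c<1.797$ | Centered, using all dimensions with two unequal variances |
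| $c>1.797$ | Off-center, with $\Vert b_f\Vert^2\to1-1.797/c$ |

The first row resembles the dimensional collapse studied by Jing et al. (2022). Here it is caused by the loss alone.

## 6. Discussion

In the models above, the spectrum of the positive-pair operator decides the trade-off. Spherical latents give exact uniformity above the critical temperature. Unequal Gaussian correlations, or a temperature below the critical one, make departures from uniformity optimal. Several questions remain.

**Strongly non-Gaussian data.** Theorem 1 always holds, but we do not claim it is tight when $H$ is comparable to $m$ or infinite, as it can be for clustered data.

**Small feature dimension.** We have not optimized the constant $32$. The Hardy inequality in the proof weakens as $m$ decreases, so very small $m$ needs another argument.

**Finite negatives and training.** The number of negatives tends to infinity before $m$ does. We make no claim about fixed batch sizes or about convergence of gradient methods.

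## A. Proofs

Appendix A.1 gives two global lower bounds on the uniformity term. The first yields Theorem 1 in Appendix A.2, and Appendix A.3 constructs the matching encoders. The second is used for Theorem 3 in Appendix A.4.

The function $\Phi$ in (1) is convex and nonnegative, with $\Phi(0)=0$. Its derivative $\Phi'(s)$ is the maximizer $r$, which solves $r/(1-r^2)=s$.

Let $Z_d(\kappa)=\int e^{\kappa u_1}d\sigma_{d-1}(u)$ and $A_d=Z_d'/Z_d=I_{d/2}/I_{d/2-1}$. For $d\ge2$ and $A=A_d(\kappa)$, the bounds of Amos (1974) read
$$\frac\kappa d\le\frac{A}{1-A^2}\le\frac\kappa{d-1}.\tag{3}$$
Integrating the upper bound gives $\log Z_d(\kappa)\le(d-1)\Phi(\kappa/(d-1))$. Since $\Phi'\le1$ and $\Phi\ge0$,
$$\log Z_d(da)\le d\,\Phi(a)+a\qquad(a\ge0).\tag{4}$$
This also holds for $d=1$, where $Z_1=\cosh$.

### A.1. Lower Bounds on the Uniformity Term

**Lemma 1.** *Let $K(u,v)=e^{\beta u^\top v}$. If $\varphi>0$ is continuous and $K(u,v)-\varphi(u)\varphi(v)$ is positive semidefinite, then $U_\beta(\mu)\ge2\int\log\varphi\,d\mu$ for every probability measure $\mu$ on $\mathcal S^{m-1}$.*

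*Proof.* Put $K\mu(u)=\int K(u,v)\,d\mu(v)$, $g=\varphi/K\mu$ and $J=\int g\varphi\,d\mu$. Positive semidefiniteness and $2g(u)g(v)\le g(u)^2+g(v)^2$ give
$$J^2\le\iint K(u,v)g(u)g(v)\,d\mu\,d\mu\le\int g^2\,K\mu\,d\mu=J .$$
So $J\le1$. By Jensen's inequality, $\int\log(\varphi^2/K\mu)\,d\mu\le\log J\le0$. ∎

By Cauchy–Schwarz, a kernel $K$ dominates $\varphi\otimes\varphi$ whenever $\varphi$ has norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of $K$.

**Lemma 2 (Covariance bound).** *If $\mu$ has mean $b$ and covariance eigenvalues $v_i$, then*
$$U_\beta(\mu)\ge\beta\|b\|^2+\sum_i\Phi(\beta v_i).$$

*Proof.* The RKHS of $e^{zz'}$ on $\mathbb R$ has orthonormal basis $z^j/\sqrt{j!}$. For $|r|<1$, the squared norm of $e^{rz^2/2}$ is therefore
$$\sum_j\binom{2j}{j}(r/2)^{2j}=(1-r^2)^{-1/2}.$$
Let $z=\sqrt\beta\,(u-b)$ and $z'=\sqrt\beta\,(v-b)$, written in the principal axes of $\mu$. Then
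$$K(u,v)=q(u)q(v)\prod_ie^{z_iz_i'},\qquad q(u)=e^{\beta\|b\|^2/2+\beta b^\top(u-b)}.$$
By the Schur product theorem, Lemma 1 applies to
$$\varphi(u)=q(u)\prod_i(1-\tilde r_i^2)^{1/4}e^{\tilde r_iz_i^2/2}$$
for any $\tilde r_i\in(-1,1)$. It gives
$$U_\beta(\mu)\ge\beta\|b\|^2+\sum_i\Big[\tilde r_i\beta v_i+\tfrac12\log(1-\tilde r_i^2)\Big].$$
Now maximize over each $\tilde r_i$. ∎

The next bound is an equality at $\mu=\sigma_{m-1}$, as an exact result requires.

**Lemma 3 (Mean bound).** *If $\mu$ has mean $b$ and $A=A_m(\beta)$, then $A\le\beta/m$ and*
$$U_\beta(\mu)\ge\log Z_m(\beta)+\beta(1-A)\|b\|^2.$$

*Proof.* By the Funk–Hecke formula, the kernel $e^{\kappa u^\top v}$ acts on spherical harmonics of degree $l$ with eigenvalue $c_l(\kappa)=\kappa^lF_l(\kappa)/p_l$, where
$$p_l=\prod_{j=0}^{l-1}(m+2j),\qquad F_l(\kappa)=\sum_{j\ge0}\frac{(\kappa^2/4)^j}{j!\,(m/2+l)_j}$$
and $(\cdot)_j$ is the rising factorial. Termwise comparison gives $F_l(\kappa)\le F_0(\kappa)=Z_m(\kappa)\le e^{\kappa^2/(2m)}$. In particular, $A=c_1(\beta)/c_0(\beta)\le\beta/m$.

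Each term of $F_l$ is log-convex in $l$, and hence so is the sum. Therefore $F_l/F_0\ge(F_1/F_0)^l$, that is,
$$c_l(\beta)\ge Z_m(\beta)\,(mA)^l/p_l .$$
The harmonics of degree $l$ have dimension $d_l\le\binom{m+l-1}{l}\le p_l/l!$. For a unit vector $e$, the squared RKHS norm of $u\mapsto e^{\kappa e^\top u}$ is thus
$$\sum_ld_l\frac{c_l(\kappa)^2}{c_l(\beta)}\le\frac{e^{\kappa^2/m}}{Z_m(\beta)}\sum_l\frac1{l!}\Big(\frac{\kappa^2}{mA}\Big)^l=\frac1{Z_m(\beta)}\exp\frac{\kappa^2(1+A)}{mA}.$$
Normalize this function, take $e$ along $b$, and apply Lemma 1:
$$U_\beta(\mu)\ge\log Z_m(\beta)+2\kappa\|b\|-\frac{\kappa^2(1+A)}{mA}.$$
The best $\kappa$ makes the last two terms equal to $\frac{mA}{1+A}\|b\|^2$. By (3), $\frac{mA}{1+A}\ge\beta(1-A)$. ∎

### A.2. Proof of Theorem 1

Let $g_i$ be the coordinates of $\sqrt\beta\,(f-b_f)$ in the principal axes. They are orthogonal mean-zero functions with squared norms $s_i=\beta v_i(f)$, and $\sum_is_i\le\beta$. The term $\beta\|b_f\|^2$ in Lemma 2 cancels against the alignment term, leaving
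$$\mathcal L_\tau(f)\ge\sum_i\big[\Phi(s_i)-\langle g_i,Tg_i\rangle\big].\tag{5}$$
By the min–max principle, the Rayleigh quotients of any $j$ orthogonal mean-zero functions sum to at most $\lambda_1+\dots+\lambda_j$. Summation by parts then gives
$$\sum_i\langle g_i,Tg_i\rangle\le\sum_i\lambda_is_i\le\sum_i(w+r_i)s_i\le w\beta+\sum_ir_is_i.\tag{6}$$
Consequently,
$$E\ge\sum_i\Big[\Phi(s_i)-r_is_i-\tfrac12\log(1-r_i^2)\Big],\tag{7}$$
and every summand is nonnegative by (1).

**Part 1.** The function $-\frac12\log(1-r^2)$ has derivative $a_i$ at $r_i$, and its second derivative is at most $(1-|r|)^{-2}$. Let $0<\zeta\le(1-r_1)/2$, and test (1) at $r=r_i+\zeta\,\mathrm{sign}(s_i-a_i)$. This shows that the $i$-th summand of (7) is at least $\zeta|s_i-a_i|-2\zeta^2/(1-r_1)^2$. Hence
$$\sum_i|s_i-a_i|\le\frac E\zeta+\frac{2m\zeta}{(1-r_1)^2}.$$
Take $\zeta=\frac{1-r_1}2\min(1,\sqrt{E/m})$, or let $\zeta\to0$ if $E=0$, and multiply by $\tau$. The claim about the mean follows from $\|b_f\|^2=1-\sum_iv_i(f)$.

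**Part 2.** Work on mean-zero functions. Let $\vartheta=\max(w,\lambda_m)$ and $T'=T+\delta\Pi_\delta$. In the functional calculus, $T'\preceq\max(T,\vartheta)$. For $i\le m$, the $i$-th min–max value of $T'$ is therefore at most $\max(\lambda_i,\vartheta)=w+r_i$. So the outer inequality of (6) holds with $T'$ in place of $T$. Substituting into (5) gives $E\ge\delta\sum_i\|\Pi_\delta g_i\|^2$, which is the claim. ∎

### A.3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We may assume $H<\infty$, so that $\psi$ has a density. Since $w(\beta-S)=0$,
$$W_\tau=\sum_{i\le k}\big[\Phi(a_i)-\lambda_ia_i\big].$$
Omitting the $k$-th term raises this sum by at most $a_1$. We omit it to free one output coordinate.

**The encoder.** Let $d=\lceil\sqrt S/a_1\rceil$. Split $\{1,\dots,k-1\}$ into consecutive blocks $B$ with sizes in $[d,2d)$. If $k-1<d$, use a single block, or none if $k=1$. Set
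$$\kappa_B=\sum_{i\in B}a_i,\qquad\bar a_B=\kappa_B/|B|,\qquad\pi_B=\psi_B/\|\psi_B\|.$$
Then $\sum_B\bar a_B\le S/d+a_1$. Let $f$ consist of the vectors $\sqrt{\tau\kappa_B}\,\pi_B$, one constant coordinate $\sqrt{1-\tau\sum_B\kappa_B}$, and zeros. The constant coordinate cancels between the two terms of $\mathcal L_\tau$, so we leave it out of both.

**Uniformity.** Let $\nu$ be the joint law of the $\pi_B$, and let $\sigma$ be the product of the uniform measures on their spheres. Put
$$G(u)=\int\exp\Big(\sum_B\kappa_Bu_B^\top v_B\Big)d\nu(v).$$
Then $\int G\,d\sigma=\prod_BZ_{|B|}(\kappa_B)$. The variational formula for relative entropy, data processing, (4), and convexity of $\Phi$ give
$$\int\log G\,d\nu\le\mathrm{KL}(\nu\|\sigma)+\log\int G\,d\sigma\le H+\sum_{i<k}\Phi(a_i)+\sum_B\bar a_B .$$

**Alignment.** Project each coordinate of $\pi_B$ onto the $T$-invariant span of $\{\psi_i\}_{i\in B}$. The total squared residual $\epsilon_B$ satisfies
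$$\epsilon_B\le\min_c\mathbb E\|\pi_B-c\psi_B\|^2=\mathrm{Var}(\|\psi_B\|)/|B| .$$
Since $\|T\|\le1$, we get $\langle\pi_B,T\pi_B\rangle\ge\min_{i\in B}\lambda_i-2\epsilon_B$.

Talagrand's (1996) inequality couples $\psi$ with a standard Gaussian $\xi$ so that $\mathbb E\|\psi-\xi\|^2\le2H$. The Gaussian Poincaré inequality gives $\mathrm{Var}\|\xi_B\|\le1$. Hence $\mathrm{Var}\|\psi_B\|\le2+2\,\mathbb E\|\psi_B-\xi_B\|^2$, and
$$2\sum_B\kappa_B\epsilon_B\le4\sum_B\bar a_B+8a_1H .$$
The oscillations of $\lambda_i$ over the blocks sum to at most $\lambda_1-\lambda_k\le r_1\le a_1$. Also $\kappa_B\le2da_1$. Thus
$$\sum_B\kappa_B\min_{i\in B}\lambda_i\ge\sum_{i<k}\lambda_ia_i-2da_1^2 .$$

Adding the estimates,
$$\mathcal L_\tau(f)\le W_\tau+a_1+2da_1^2+5(S/d+a_1)+(1+8a_1)H .$$
The choice of $d$ gives the stated bound. ∎

*Proof of Corollary 1.* Products of Hermite polynomials diagonalize $T$. The coordinate $x_i$ has eigenvalue $\rho_i$. Every product of degree at least $2$ has eigenvalue at most $\rho_1^2\le\rho_m-\delta$. So $\lambda_i=\rho_i$ for $i\le m$, and Theorem 2 applies with $H=0$, $a_1\le1/\delta$ and $S\le m/\delta$.

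The encoders in question therefore have $E=o(m)$. Their non-affine part lies in the range of $\Pi_\delta$, so both conclusions follow from Theorem 1. ∎

### A.4. Proofs for Section 4.2

Throughout, $n\ge m\ge32$. Let $R(x)=\|(x_1,\dots,x_m)\|$ and $\pi(x)=(x_1,\dots,x_m)/R(x)$. By symmetry, $T\pi=\Lambda\pi$ for a scalar function $\Lambda$. The plan is to show that multiplication by $\Lambda$ dominates $T$, apart from the mean term, on functions with no linear component.

Write $g^{(l)}$ for the degree-$l$ harmonic component of a function $g$ on $\mathcal S^{n-1}$. The corresponding eigenvalue of $-\Delta$ is $\ell_l=l(l+n-2)$. Let $T_t$ average over the points $y$ with $x^\top y=t$, and define $\Lambda_t$ by $T_t\pi=\Lambda_t\pi$.

**Lemma 4 (Pointwise bound).** *For $0<t<1$ and $R>0$, we have $\Lambda_t>0$ and*
$$\frac{t^2}{\Lambda_t^2}\le t^2+(1-t^2)\frac{m+3}{(n-1)R^2}.$$

*Proof.* If $n=m$, then $R=1$ and $\Lambda_t=t$, and the claim is clear. Let $n>m$.

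We first show that for scalars $a,c>0$ and $e\ge0$,
$$h(a,e,c):=\frac12\sum_\pm\frac{a\pm e}{\sqrt{(a\pm e)^2+c^2}}\ \ge\ \frac a{\sqrt{a^2+(e^2+c^2)^3/c^4}}.\tag{8}$$
Scale so that $c=1$. Write $\arctan(e\pm a)=\phi\pm\phi'$, and put $p=\tan\phi\ge0$ and $q=\tan\phi'>0$. Then $pq<1$, and the addition formulas give
$$e=\frac{p(1+q^2)}{1-p^2q^2},\qquad a=q(1+pe),\qquad h=\cos\phi\,\sin\phi'>0 .$$
Since $p\le p(1+q^2)\le e$,
$$a^2(h^{-2}-1)=(1+pe)^2\big(1+p^2(1+q^2)\big)\le(1+e^2)^3 .$$
This proves (8).

Now rotate so that $\pi(x)$ is the first basis vector, and put $\varepsilon=1-t^2$. For $\xi$ uniform on $\mathcal S^{n-2}$, the first $m$ coordinates of $y$ are distributed as
$$\big(tR+\sqrt{\varepsilon(1-R^2)}\,\xi_1,\ \sqrt\varepsilon\,\xi_2,\ \dots,\ \sqrt\varepsilon\,\xi_m\big).$$
Thus $\Lambda_t=\mathbb E\,h(tR,e,c)$, with $e^2\le\varepsilon\xi_1^2$ and $c^2=\varepsilon\sum_{i=2}^m\xi_i^2$.

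The sum $V=\sum_{i\le m}\xi_i^2$ has mean $m/(n-1)$. It is independent of $1-\xi_1^2/V$, which has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. Therefore
$$\mathbb E\frac{(e^2+c^2)^3}{c^4}\le\frac{\varepsilon m}{n-1}\cdot\frac{(m-2)(m-4)}{(m-3)(m-5)}\le\frac{\varepsilon(m+3)}{n-1}.$$
The last step is equivalent to $m^2-17m+45\ge0$. Conclude with (8) and Jensen's inequality for the convex function $z\mapsto(a^2+z)^{-1/2}$. ∎

**Lemma 5 (Operator bound).** *For $0<t<1$ and $g\in L^2(\sigma_{n-1})$,*
$$\langle g,\Lambda_tg\rangle\ge\sum_{l\ge0}\frac{t\,\|g^{(l)}\|^2}{\sqrt{t^2+(1-t^2)\omega_l}},\qquad\omega_l=\frac{m+3}{m-8}\cdot\frac{\ell_l+6(n-8)}{6(n-1)}.$$

*Proof.* On the sphere,
$$-\Delta R^{-6}=\big[6(m-8)R^{-2}-6(n-8)\big]R^{-6}.$$
For smooth $\varphi$ vanishing near $\{R=0\}$, integration by parts gives the Hardy inequality
$$\mathbb E\|\nabla\varphi\|^2+6(n-8)\,\mathbb E\varphi^2-6(m-8)\,\mathbb E\frac{\varphi^2}{R^2}=\mathbb E\big[R^{-12}\|\nabla(R^6\varphi)\|^2\big]\ge0 .$$
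The set $\{R=0\}$ is empty or has codimension $m\ge3$. A cutoff therefore extends the inequality to all smooth $\varphi$.

Let $D$ multiply degree $l$ by $t\,(t^2+(1-t^2)\omega_l)^{-1/2}$. Lemma 4 and the Hardy inequality, applied to $D\varphi$, give $\|\Lambda_t^{-1}D\varphi\|\le\|\varphi\|$ for every polynomial $\varphi$. Hence
$$|\langle Dg,\varphi\rangle|=|\langle\Lambda_tg,\Lambda_t^{-1}D\varphi\rangle|\le\|\Lambda_tg\|\,\|\varphi\| .$$
Polynomials are dense, so the bounded positive operators $D$ and $\Lambda_t$ satisfy $D^2\preceq\Lambda_t^2$. The square root is operator monotone, so $D\preceq\Lambda_t$. ∎

We next bound the eigenvalues to be dominated. Let $P_l$ be the Gegenbauer polynomial of $\mathcal S^{n-1}$ with $P_l(1)=1$, so that $P_l'(1)=\ell_l/(n-1)$. For $l\ge1$, let $Q_l=P_l'/P_l'(1)$. This is the normalized Gegenbauer polynomial of degree $l-1$ for $\mathcal S^{n+1}$. We use the standard facts (Szegő, 1975) that these polynomials and their derivatives attain their largest absolute value on $[-1,1]$ at $1$, and that
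$$(1-h^2)Q_l''=(n+1)(hQ_l'-q_lQ_l),\qquad q_l:=Q_l'(1)=\frac{\ell_l-(n-1)}{n+1}.\tag{9}$$
Differentiating (9) at $h=1$ gives $Q_l''(1)=\frac{n+1}{n+3}q_l(q_l-1)\le q_l^2$. For $l\ge2$, we have $q_l\ge1$.

**Lemma 6 (Gegenbauer bound).** *Let $l\ge2$ and $\gamma_l=(q_l+1)/2$. Then $\omega_l<1+\gamma_l$, and*
$$Q_l(h)^2\big(1+\gamma_l(1-h^2)\big)\le1\qquad(|h|\le1).$$

*Proof.* Drop the index $l$ from $Q$, $q$ and $\gamma$. Since $m\ge32$,
$$\omega_l\le\frac{35}{24}\cdot\frac{(n+1)q+7n-49}{6(n-1)}.$$
At $q=1$, the right side is less than $35/18<2$. Its slope in $q$ is less than $1/2$. As $1+\gamma=2+(q-1)/2$, the first claim follows.

For the second, put $\varepsilon=1-h^2$ and $X=1+\gamma\varepsilon$. By the addition theorem, $P_l(x^\top y)=\langle\Psi(x),\Psi(y)\rangle$ for a map $\Psi$ into unit vectors. Along a unit-speed great circle, $\Psi$ has speed $\sqrt{P_l'(1)}$. Cauchy–Schwarz gives $\varepsilon P_l'(h)^2\le P_l'(1)$. Since $q\le P_l'(1)$, it follows that $q\varepsilon Q^2\le1$.

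Suppose the maximum of $Q^2X$ exceeds $1$. It is then attained in the interior, and we work at that point. There $X>q\varepsilon$, which means $(q-1)\varepsilon<2$. Therefore
$$X=1+\varepsilon+(q-1)\varepsilon/2<3 .$$
Stationarity gives $Q'=\gamma hQ/X$. Using (9) and $\gamma\le q$,
$$\varepsilon|Q''|=(n+1)|Q|\Big(q-\frac{\gamma h^2}X\Big)\ge(n+1)|Q|\,\frac{q(1+\gamma)\varepsilon}X\ge(n+1)|Q|\,\frac{q^2\varepsilon}{2X}.$$
But $|Q''|\le q^2$, so $|Q|\le2X/(n+1)$. Then $Q^2X<108/(n+1)^2<1$, a contradiction. ∎

**Proposition 1.** *We have $\lambda_1=\dots=\lambda_m=\rho$. Moreover, every nonzero $g\in L^2(\sigma_{n-1})$ with $g^{(1)}=0$ satisfies*
$$\langle g,(\Lambda-T)g\rangle>-(1-\rho_*)(\mathbb Eg)^2 .$$

*Proof.* Up to a null set, $p(t)=p(-1^+)+\int\mathbf 1\{t>h\}\,dp(h)$, where $dp$ is a nonzero positive measure on $(-1,1)$. Let $\nu_0$ be the law of $x^\top y$ for independent uniform points, and let
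$$e(h)=\int_h^1t\,d\nu_0(t)=\int_{|h|}^1t\,d\nu_0(t)>0 .$$
Integrating the Gegenbauer equation
$$\big((1-t^2)^{(n-1)/2}P_l'\big)'=-\ell_l(1-t^2)^{(n-3)/2}P_l$$
gives $\int_h^1P_l\,d\nu_0=e(h)Q_l(h)$ for $l\ge1$. By the Funk–Hecke formula, $T$ acts on degree $l\ge1$ with eigenvalue
$$\hat p_l=\int e(h)Q_l(h)\,dp(h).$$
In particular, $|\hat p_l|\le\hat p_1=\rho$. Degree one has multiplicity $n\ge m$, which proves the first claim.

Since $\pi$ is odd, the contributions of $t$ and $-t$ to $T\pi$ cancel for $|t|<|h|$. Thus
$$\Lambda=\int\!\!\int_{|h|}^1\Lambda_t\,d\nu_0(t)\,dp(h).$$
By Lemma 5, $\langle g,\Lambda g\rangle\ge\sum_lD_l\|g^{(l)}\|^2$, where
$$D_l=\int\!\!\int_{|h|}^1\frac{t\,d\nu_0(t)}{\sqrt{t^2+(1-t^2)\omega_l}}\,dp(h).$$

- For $l=0$, the radicand is less than $(m+3)/(m-8)$. Hence $D_0>\rho_*$.
- For $l\ge2$, Lemma 6 shows that the radicand is less than $1+\gamma_l(1-h^2)$. By the same lemma, the inner integral then exceeds $e(h)|Q_l(h)|$. Hence $D_l>\hat p_l$.

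Subtracting $\langle g,Tg\rangle=(\mathbb Eg)^2+\sum_{l\ge2}\hat p_l\|g^{(l)}\|^2$ finishes the proof. ∎

*Proof of Theorem 3.*

**Part 1.** The degree-one components of $f_1,\dots,f_m$ span at most $m$ dimensions. After a rotation of the latents, they involve only $x_1,\dots,x_m$. The degree-one component of $\pi_i$ is a positive multiple of $x_i$. We can therefore write
$$f=M\pi+g,\qquad M\in\mathbb R^{m\times m},\qquad g^{(1)}=0,\qquad\mathbb Eg=b_f .$$
The self-adjoint operator $\Lambda-T$ annihilates every $\pi_i$, and $\mathbb E\Lambda=\langle\pi,T\pi\rangle=\chi_m$. Using $\|f(x)\|=1$ and Proposition 1,
$$\chi_m-\mathbb E\big[f(x)^\top f(y)\big]=\sum_j\langle f_j,(\Lambda-T)f_j\rangle=\sum_j\langle g_j,(\Lambda-T)g_j\rangle\ge-(1-\rho_*)\|b_f\|^2 .$$
This is (2). Equality forces $g=0$. Then $\|Mu\|=1$ for almost every unit vector $u$, so $M$ is orthogonal and $f$ is a normalized projection. Conversely, every normalized projection gives equality.

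**Part 2.** The temperature condition and (3) imply $A_m(\beta)\le\rho_*$. By (2) and Lemma 3,
$$\mathcal L_\tau(f)\ge-\beta\chi_m+\log Z_m(\beta)+\beta\big(\rho_*-A_m(\beta)\big)\|b_f\|^2\ge\mathcal L_\tau(\pi).$$
Equality requires equality in (2), and all normalized projections attain it.

**Part 3.** Jensen's inequality and Lemma 3 give
$$\mathcal L_{\rm uniform}(f;t)\ge-2t+U_{2t}(\mu_f)\ge\mathcal L_{\rm uniform}(\pi;t)+2t(1-2t/m)\|b_f\|^2 .$$
By (2), $\mathcal L_{\rm align}(f)\ge\mathcal L_{\rm align}(\pi)-2(1-\rho_*)\|b_f\|^2$. Add $\eta$ times the first inequality to the second, and use the equality case of (2). ∎

*Proof of Corollary 2.* The threshold in part 2 of Theorem 3 equals $\tau_c(1+O_\rho(1/m))$. This proves the first claim.

Now let $\theta<1$. Then $w=0$, every $a_i$ equals $a=\rho/(1-\rho^2)$, and
$$W_\tau=\frac m2\log(1-\rho^2)=m\big(\Phi(a)-\rho a\big).$$
Let $m\ge33$ and $\kappa=(m-1)a$, so that $\tau\kappa<1$. Let $\pi'$ be a normalized projection to $\mathcal S^{m-2}$, and take
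$$f=\big(\sqrt{\tau\kappa}\,\pi',\ \sqrt{1-\tau\kappa}\big).$$
Applying (2) in dimension $m-1$ to a constant encoder gives $\chi_{m-1}\ge\rho\sqrt{(m-9)/(m+2)}$. With (4), this yields
$$\mathcal L_\tau(f)=\log Z_{m-1}(\kappa)-\kappa\chi_{m-1}\le W_\tau+O_\rho(1).$$
Theorem 1 supplies the matching lower bound. Encoders within $o(m)$ of the infimum thus have $E=o(m)$, and part 1 of Theorem 1 gives $\|b_f\|^2\to1-\theta$. ∎
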